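# BOUNDED FRACTIONALITY FORCES HALF-INTEGRALITY IN MINIMUM COST MULTIFLOW PROBLEMS

Claude

*Autonomous unpublished manuscript*

Consider an undirected network in which some edges carry labels. A unit of flow along a walk earns a reward determined by the labels it reads and the types of its ends. The reward may be any symmetric function that does not favor backtracking. We prove that if the problem of maximizing reward minus cost has optimal edge loads with bounded denominators over all networks, then it always has *half-integer* optimal loads. The reason is always a double covering, as for free multiflows.

We identify these rewards in two cases. For closed walks with group labels and homogeneous rewards, they are the translation length functions of actions on real trees. For minimum cost maximum multiflows under a routing rule, they are given by a complete multipartite graph of prefixes. For regular rules the same condition separates the polynomially solvable integer problems from the NP-hard ones.

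## 1. Introduction.

Graphs are finite and undirected. Parallel edges are allowed, and loops occur only in §7. An edge has two orientations $e$ and $e^{-1}$, called *darts*, and $D_v$ is the set of darts entering a node $v$. A function $\xi$ on the edges is also regarded as a function on the darts, and $\xi(A)$ is its sum over a set $A$.

Fix a set $S$ of *types* and an alphabet $\Sigma$ with an involution $\sigma\mapsto\sigma^{-1}$. Both may be infinite. A *labelled graph* $G$ has a set $T$ of *terminals*, each with a type, and its other nodes are *inner*. Each edge is either *blank* or carries mutually inverse letters on its two darts.

A *route* is a nonempty walk of one of two kinds. It is either a *$T$-walk*, which meets $T$ exactly at its two ends, or a closed walk avoiding $T$. Routes are taken up to reversal and cyclic shift. Let $w$ be the sequence of letters read by a route. The *word* of a $T$-walk is $(s,w,t)$, where $s,t$ are the types of its ends. The word of a closed route is the cyclic word $w$. A *reward* is a nonnegative function $\rho$ on words such that

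(1.1) $\rho$ is invariant under reversal (which inverts the letters); deleting two consecutive letters $\sigma\sigma^{-1}$ never decreases $\rho$; and $\rho$ vanishes on the empty cyclic word and on the words $(s,\emptyset,s)$.

The last two conditions say that nothing is gained by traversing an edge and returning at once.

A *network* is a labelled graph with capacities $c:EG\to\mathbb Z_+$ and costs $a:EG\to\mathbb R_+$. Let $\chi_P(e)$ be the number of times a route $P$ traverses an edge $e$. A *multiflow* is a finitely supported nonnegative function $f$ on the routes whose *load* $\xi^f=\sum f(P)\chi_P$ is at most $c$. We study the following problem:

(1.2) Find a multiflow $f$ maximizing $\sum f(P)\rho(P)-a\cdot\xi^f$.

When we say so, inner nodes also have integer capacities, and the load of a node is $\xi(v)=\xi(D_v)/2$. The dual problem is:

(1.3) Minimize $c\cdot\gamma$ over all $\gamma\ge0$ with $(a+\gamma)\cdot\chi_P\ge\rho(P)$ for every route $P$.

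Here $\gamma$ has one entry for each capacity. We say that $\rho$ has *bounded fractionality* if there is an integer $k\ge 1$ such that every network with positive costs has an optimal $f$ with $k\xi^f$ integral.

The classical example gives reward $p$ to every walk between distinct terminals. This is the minimum cost free multiflow problem. Karzanov (1979, 1994) proved that it has half-integer primal and dual optima. His tool was the *double covering*, a skew-symmetric digraph whose paths are the walks that are tight for a dual solution. The scaling algorithms of Goldberg and Karzanov (1997) are built on it. Our main result is that neither the denominator 2 nor the method is special to this example.

**THEOREM 1.** *Let $\rho$ be a reward of bounded fractionality. In every network, with or without node capacities:*

(i) *problem (1.2) has an optimal solution with half-integer loads.*

*Suppose also that $\rho(w^m)\le m\rho(w)$ for all cyclic words $w$ and all $m\ge1$. Then:*

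(ii) *problem (1.2) has a half-integer optimal solution $f$;*

(iii) *if $\rho$ and $a$ are integer-valued and $a$ is positive, (1.3) has a half-integer optimal solution.*

No regularity of $\rho$ is assumed. We show that bounded fractionality alone forces the tight routes to come from a double covering (Theorem 4.1). The extra hypothesis is automatic when only $T$-walks earn rewards. Part (ii) needs it: label edges by integers, and pay $|m|$ for a closed walk of total label $m$ if $3$ divides $m$, and nothing otherwise. The fractionality is bounded, but flow values $1/3$ are needed.

We next determine the rewards of bounded fractionality in two settings. In the first, $\Sigma$ is a group $\Gamma$. Let $\ell:\Gamma\to\mathbb R_+$ be conjugation invariant, with $\ell(g^m)=|m|\ell(g)$ for all integers $m$. A closed route earns $\ell$ of the product of its letters, and $T$-walks earn nothing.

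**THEOREM 2.** *This reward has bounded fractionality if and only if $\Gamma$ acts by isometries on a real tree so that $\ell(g)=\min_x\operatorname{dist}(x,gx)$ for all $g$.*

In the second setting, a *routing rule* is a nonempty set $L$ of words $(s,w,t)$ whose indicator function satisfies (1.1). An *$L$-multiflow* uses only routes with words in $L$, and its *value* is $\sum f(P)$. The problem is:

(1.4) Among the $L$-multiflows of maximum value, find one of minimum cost.

A *prefix* is a pair $(s,w)$. Join the prefixes $(s,w)$ and $(t,w')$ if $(s,ww'^{-1},t)\in L$, and delete the isolated prefixes. By (1.1), the resulting graph $H_L$ has no loops. We call $L$ *free* if $H_L$ is complete multipartite.

**THEOREM 3.** *If a routing rule $L$ is free, then (1.4) always has a half-integer optimal solution, with or without node capacities. Otherwise, for every $k$ there is a network in which no optimal solution $f$ has $k\xi^f$ integral.*

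The *integer version* of (1.4) admits only integer-valued multiflows. The load of such a multiflow satisfies

(1.5) $\xi(F)-\xi(\delta(U)-F)\le c(F)-1$ for every set $U$ of inner nodes and every $F\subseteq\delta(U)$ with $c(F)$ odd,

where $\delta(U)$ is the set of edges with exactly one end in $U$.

**THEOREM 4.** *Let $L$ be a routing rule, and consider networks with edge capacities only.*

(i) *If $L$ is free, then (1.4), restricted to multiflows whose loads satisfy (1.5), has an integer optimal solution.*

(ii) *Let $S$ and $\Sigma$ be finite and let $L$ be a regular language. The integer version of (1.4) is solvable in polynomial time if $L$ is free, and is NP-hard otherwise.*

**REMARK 1.** Without letters, $H_L$ is the usual commodity graph. For edge capacities, Theorem 3 then recovers the classification of Karzanov (1979, 1987). Node capacities in free multiflows were treated by Babenko and Karzanov (2012). For rewards depending only on the two ends, Hirai (2013) showed that distances between subtrees of a tree are exactly those of bounded fractionality under node capacities. The integer problem was solved by Karzanov (1993) for free multiflows and by Hirai and Pap (2014) for tree metrics, with minimax relations based on odd sets. In all these results the reward is a finite table. For arbitrary label sequences there is no such table, and a test network may contain many unintended routes about whose rewards nothing is known.

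**REMARK 2.** We show in §6 that every free rule is built from permutations and "fans." These are the 0/1/all constraints of Cooper, Cohen and Jeavons (1994). Iwata, Yamaguchi and Yoshida (2018) found maximum half-integer packings for such rules without costs. Theorem 3 adds costs and shows that there are no other rules of bounded fractionality. Permutations alone give the non-returning paths of Pap (2007). Yamaguchi (2016) solved weighted integer problems for linearly representable models.

**REMARK 3.** The reduced length of a cyclic word in a free group satisfies the condition of Theorem 2. The $\ell_1$-norm on $\mathbb Z^2$ does not. The rule "an odd number of marked edges, with arbitrary ends" is free, whereas "an odd number of marked edges, from $s$ to $t$" is not. The negative statements in Theorems 2 and 3 depend on costs being allowed.

Section 2 derives half-integrality from a local structure called a gate system. Section 3 constructs a test network, and §4 uses it to prove Theorem 1. Sections 5, 6 and 7 prove Theorems 2, 3 and 4.

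## 2. Gates and double covering.

A *gate system* consists of a set $E_0$ of edges and, at each inner node $v$, a partition of the darts of $E_0$ entering $v$ into *gates*. The term is borrowed from train tracks (Bestvina and Handel 1992). A walk in $E_0$ with no terminal in its interior is *legal* if, for any consecutive darts $e,e'$, the darts $e$ and $e'^{-1}$ lie in different gates. For a closed route this is required cyclically.

A gate system defines a double covering. Take nodes $A^1,A^2$ for each gate $A$, and arcs $(A^1,B^2)$ for distinct gates $A,B$ at the same node. A dart $e$ with $e^{-1}\in B$ and $e\in A$ gives an arc $(B^2,A^1)$. Each terminal supplies a source and a sink. Legal walks correspond to directed walks in this skew-symmetric digraph.

A vector $\xi\ge0$ supported on $E_0$ is *balanced* if $\xi(A)\le\xi(D_v)/2$ for every gate $A$ at every inner node $v$. A gate attaining equality is *critical*. The load of a legal route is balanced.

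**STATEMENT 2.1.** *If $\xi$ is integral and balanced, and $\xi(D_v)$ is even at each inner node, then $\xi$ is a sum of loads of legal routes.*

PROOF. Replace each edge $e$ by $\xi(e)$ copies. At an inner node, list the $2m$ entering darts gate by gate, and pair the $i$th with the $(i+m)$th. Paired darts lie in different gates. Following the pairs gives the routes. □

The next fact is the usual half-integrality of bidirected systems.

**STATEMENT 2.2.** *Consider a solvable system of equations of the forms $\xi(e)=b$ and $\xi(A)-\xi(B)=b$, with integer right sides. Here $A,B$ are disjoint subsets of some $D_v$, and the sets $A\cup B$ of different equations are disjoint. Then there is a solution with $2\xi$ and all $\xi(D_v)$ integral.*

PROOF. Add equations $\xi(e)=0$ for undetermined edges, one at a time, until the solution is unique. Let $F$ be the set of its nonintegral edges. By uniqueness, at least $|F|$ equations involve $F$. Each of them contains at least two of the $2|F|$ darts of $F$. So they partition these darts into pairs, and each $D_v$ contains an even number of them.

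The pairs link $F$ into closed chains. Going around a chain gives $\xi(e)=\pm\xi(e)+b$ with $b$ integral. By uniqueness the sign is minus. Hence $\xi(e)\equiv1/2\pmod1$ on $F$. □

We use this together with the following observation.

(2.1) If $\xi(D_v)>0$, at most two gates at $v$ are critical, and if there are two, all other darts of $D_v$ have zero load. So, once the zero edges are fixed, the critical gates at $v$ impose at most one equation $\xi(A)=\xi(D_v-A)$. Together with $\xi(D_v)=2b$, this is equivalent to $\xi(A)=b$ and $\xi(D_v-A)=b$.

A positive function $l$ on $EG$ is *feasible* if $l(P):=l\cdot\chi_P\ge\rho(P)$ for all routes $P$. A route attaining equality is *tight*. Let $E_l$ be the set of edges of tight routes. Call $\rho$ *tame* if every labelled graph has the following two properties.

(2.2) There is a finite set $\mathcal R$ of routes such that each route $P$ is *dominated* by a nonnegative combination of members of $\mathcal R$. That is, the combination has load at most $\chi_P$ and reward at least $\rho(P)$.

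(2.3) For each feasible $l$, there is a gate system on $E_l$ such that all tight routes are legal, all legal $T$-walks are tight, and each legal closed route has a tight power.

**STATEMENT 2.3.** *The conclusions of Theorem 1 hold for every tame reward.*

PROOF. By (2.2), problems (1.2) and (1.3) reduce to a dual pair of finite linear programs. First let $a$ be positive. Take an optimal vertex $\gamma$ of (1.3). Let $l(e)$ be $a(e)+\gamma(e)$ plus half the values of $\gamma$ at the capacitated ends of $e$. Then $l$ is feasible. Take its gate system.

Consider the polytope of balanced vectors that respect all capacities and saturate those with $\gamma>0$. It contains every optimal load. By (2.1) and Statement 2.2, a vertex $\xi$ of it has $2\xi$ and all $\xi(D_v)$ integral. Applying Statement 2.1 to $2\xi$ gives a half-integer multiflow on legal routes with load $\xi$. Replace each closed route by a tight power, and divide its flow by the exponent. The result is optimal by complementary slackness. This proves (i).

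If $\rho(w^m)\le m\rho(w)$ always holds, then a route with a tight power is itself tight. No replacement is needed, and (ii) follows.

For nonnegative $a$, apply this to $a+\varepsilon$ and let $\varepsilon\to0$. Some half-integer load recurs along a sequence of values of $\varepsilon$. A multiflow that is optimal with this load has the largest reward among multiflows with this load. So it is optimal along the whole sequence, and in the limit.

For (iii), let $U$ be the support of $\gamma$. Since $\gamma$ is a vertex, the loads of tight routes, restricted to $U$, span $\mathbb R^U$. Choose finitely many tight routes whose loads span those of all tight routes, and let $\xi_0$ be the sum of their loads. It is positive on $E_l$. A gate critical for $\xi_0$ is critical for each chosen route.

Fix $u\in U$. Some vector supported on $E_l$ satisfies the equations of these critical gates and has load 1 at $u$ and 0 on $U-\{u\}$. By (2.1) and Statement 2.2, there is such a vector $\eta$ with $2\eta$ and all $\eta(D_v)$ integral. For a large integer $M$, Statement 2.1 expresses both $M\xi_0+2\eta$ and $M\xi_0$ as sums of loads of tight routes. Hence $2\gamma(u)$ is an integer combination of the integers $\gamma\cdot\chi_P=\rho(P)-a\cdot\chi_P$. □

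We now give a criterion for the existence of gates. Fix a feasible $l$. By (1.1) and the positivity of $l$,

(2.4) a tight route has no *backtrack*, i.e., no consecutive darts $e,e^{-1}$.

Let $\mathcal S$ be the set of nonempty subwalks of tight routes, in either direction. A subwalk of a closed route is a part of one of its cyclic shifts, so it is no longer than the route. For an inner node $v$, let $\mathcal S_v$ consist of the members of $\mathcal S$ ending at $v$. For $x,y\in\mathcal S_v$, write $x\sim y$ if $xy^{-1}\in\mathcal S$. This relation is symmetric.

**STATEMENT 2.4.** *Suppose that the following hold at each inner node $v$.*

(a) *Every $x\in\mathcal S_v$ extends by a further dart to a member of $\mathcal S$.*

(b) *If $x\sim z$ and $y\sim u$, then $y\sim x$ or $y\sim z$.*

*Then $\mathcal S$ is the set of legal walks of a gate system on $E_l$. In particular, tight routes are legal and legal $T$-walks are tight.*

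PROOF. By (a), each $y\in\mathcal S_v$ has some $u$ with $y\sim u$. So (b) says that $\not\sim$ is transitive. By (2.4), $\not\sim$ is then an equivalence relation in which each walk is equivalent to its last dart. Let the gates be its classes on single darts. For $x,y\in\mathcal S_v$, we have $xy^{-1}\in\mathcal S$ exactly when the last darts of $x$ and $y$ lie in different gates. Induction on the number of darts gives the result. □

## 3. A two-commodity network.

Karzanov (1987) showed that minimum cost two-commodity flows have unbounded denominators. We need an example in which the edge loads do, with control over all competing walks.

The graph $K_n$ has four *ports* $s_1,t_1,s_2,t_2$, and disjoint edges $v_j^-v_j^+$ for $j\in\mathbb Z/4n$, called *junctions*. For each $j$ we add three new edges, called *links*, to form a path
$$R_j:\quad s_i,\ v_q^-,\ v_q^+,\ v_r^-,\ v_r^+,\ t_i .$$
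Here $i=1$ for even $j$ and $i=2$ for odd $j$. The pair $(q,r)$ is $(j,j+1)$ for $j\equiv0,1\pmod4$, and $(j+1,j)$ for $j\equiv2,3\pmod4$. All capacities are 1. Junctions cost 1 and links cost 5.

**STATEMENT 3.1.** (i) *Each $R_j$ costs 17. Every other walk from $s_i$ to $t_i$ costs at least 19. Every walk between distinct ports costs at least 10.*

(ii) *There is exactly one way to send total flow 1 along the even paths $R_j$ and $2n-1$ along the odd ones within the capacities. It sends $1/(2n)$ along each even path.*

PROOF. Contracting the junctions gives a circuit on $4n$ nodes, with the ports attached. The neighbors of $s_1,t_1,s_2,t_2$ have residues $\{0,3\}$, $\{1,2\}$, $\{0,1\}$, $\{2,3\}$ modulo 4, respectively. So a walk from $s_i$ to $t_i$ has at least three links. If it has exactly three, they are the links of some $R_j$, and it crosses both junctions of $R_j$ an odd number of times. No two ports are adjacent. This proves (i).

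Let $y_j$ be the flow on $R_j$. Junction $j$ gives $y_{j-1}+y_j\le1$. The total flow is $2n$, so all $4n$ of these inequalities are equalities. Hence the values $y_j$ alternate, and (ii) follows. □

Give the ports $s_1,t_1,s_2,t_2$ the *prices* $18,0,9,9$. The *gain* of a walk between two ports is the sum of their prices minus its cost. Among walks joining the pairs $s_1t_1$, $s_2t_2$, $t_1s_2$, $t_1t_2$, the paths $R_j$ have gain 1 and all others have negative gain. Therefore:

(3.1) Consider flows in $K_n$ along walks joining these four pairs, with at most 1 unit ending at $s_1$ and at most $2n-1$ units ending at $s_2$. Their total gain is at most $2n$, and only the flow of Statement 3.1(ii) attains $2n$.

## 4. Bounded fractionality produces gates.

Together with Statement 2.3, the following proves Theorem 1.

**THEOREM 4.1.** *A reward has bounded fractionality if and only if it is tame.*

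The "if" part is Statement 2.3. For the rest of this section, let $\rho$ have bounded fractionality with constant $k$. Fix a labelled graph $G$ and an integer $n>k$.

**STATEMENT 4.2.** *Property (2.2) holds.*

PROOF. Give $G$ unit capacities, and write $r^f$ for the reward of $f$. Only finitely many loads $\xi$ have $k\xi$ integral. So there are multiflows $f_1,\dots,f_q$ such that for each positive $a$, one of them is optimal.

For every multiflow $f$, the point $(\xi^f,r^f)$ lies in
$$\operatorname{conv}\{(\xi^{f_i},r^{f_i})\}+(\mathbb R_+^{EG}\times\mathbb R_-).$$
Otherwise, separation gives $a\ge0$ and $\theta\ge0$ with $\theta r^f-a\cdot\xi^f>\theta r^{f_i}-a\cdot\xi^{f_i}$ for all $i$. We may perturb $a$ and $\theta$ to be positive, and then $a/\theta$ contradicts the choice of the $f_i$. Apply this to a small flow along a single route, and take for $\mathcal R$ the union of the supports of the $f_i$. □

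Now fix a feasible $l$ on $G$. A *graph over $G$* is a labelled graph $G'$ with a map to $G$ that preserves incidence, terminals with their types, and inner nodes. Each edge either is mapped to an edge with the same labelling, or is blank and is *collapsed* to an inner node. A route of $G'$ that is not entirely collapsed has as its image a route of $G$ with the same word. Call it *tight* if its image is tight.

The next statement lets us discard all other routes, whatever their rewards are.

**STATEMENT 4.3.** *Let $G'$ be a graph over $G$ with integer capacities. Let $b$ be a real weight function on its edges that is negative on the collapsed edges. Among the multiflows on tight routes of $G'$, the maximum of $b\cdot\xi^f$ is attained with $k\xi^f$ integral.*

PROOF. Pull $l$ back to a function $l'$ on $G'$ that is zero on collapsed edges. The *slack* $\operatorname{sl}(f)=l'\cdot\xi^f-r^f$ is nonnegative. It is zero exactly when every route of $f$ is tight or entirely collapsed. For small $\varepsilon>0$ the costs $l'-\varepsilon b$ are positive, and the objective of (1.2) is
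$$\varepsilon\, b\cdot\xi^f-\operatorname{sl}(f).$$
As there are finitely many possible loads, a single $f$ with $k\xi^f$ integral is optimal along a sequence $\varepsilon\to0$. Comparison with the zero multiflow gives $\operatorname{sl}(f)=0$. So $f$ maximizes $b\cdot\xi^f$ among the multiflows of zero slack. It uses no entirely collapsed route, since such a route has negative weight. □

By a *copy* of a walk of $G$ we mean a path mapped onto it, with new edges and new interior nodes. By (2.4), a tight route that enters a copy traverses all of it. Whenever $K_n$ is used below, it is blank and collapsed to $v$, it keeps its capacities, and its weights are minus its costs. Unspecified weights are zero.

**STATEMENT 4.4.** *Condition (a) of Statement 2.4 holds.*

PROOF. Suppose that $x\in\mathcal S_v$ has no extension. A subwalk of a $T$-walk ending at an inner node extends, and so does a proper subwalk of a closed route. Thus $x$ is a whole tight closed route, and no longer tight route contains it.

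Form $G'$ from $K_n$ by adding two copies of $x$. One goes from $t_1$ to $s_1$ and has capacity 1. The other goes from $t_2$ to $s_2$ and has capacity $2n-1$. Give one edge of each copy weight 18.

The tight routes of $G'$ are exactly those made of one copy and a walk in $K_n$ between its ends. The weight of such a route is the gain of that walk. By (3.1), every optimum has a link of load $1/(2n)$. This contradicts Statement 4.3. □

**STATEMENT 4.5.** *Condition (b) of Statement 2.4 holds.*

PROOF. Suppose that $x\sim z$ and $y\sim u$, but $y\not\sim x$ and $y\not\sim z$. Form $G'$ from the disjoint union of $G$ and $K_n$ by adding four *legs*. These are copies of $y,u,x,z$. They start at the initial nodes of these walks in $G$ and end at $s_1,t_1,s_2,t_2$, respectively.

The last edge of a leg has weight equal to the price of its port. The legs at $s_1$ and $s_2$ have capacities 1 and $2n-1$. The other two legs and the edges of $G$ have large capacities.

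Each visit of a tight route to $K_n$ arrives along a whole leg and departs along a whole leg. The two legs differ, by (2.4). Their images are consecutive in a tight route of $G$, so they are related by $\sim$. Thus the visit joins one of the four pairs in (3.1). The weight of a tight route is the total gain of its visits.

Conversely, fix a tight route of $G$ containing $yu^{-1}$. Replace one occurrence of this subwalk by the leg at $s_1$, an even path $R_j$, and the reversed leg at $t_1$. The result is a tight route of $G'$ whose only visit is $R_j$. Do the same with $xz^{-1}$ and the odd paths. Since the remaining capacities are large, the flow of Statement 3.1(ii) is realized by tight routes.

By (3.1), every optimum again has a link of load $1/(2n)$, contrary to Statement 4.3. □

Statement 2.4 now supplies the gate system. It remains to treat closed routes.

**STATEMENT 4.6.** *Every legal closed route $C$ has a tight power.*

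PROOF. Let $C$ start at $v$ and have $d$ darts. Put $m=2k+1$. The walk $C^m$ is legal, so it lies in a tight route $P$.

Add to $G$ a disjoint circuit $C'$ mapped onto $C$, with unit capacities and unit weights. Join its initial node to $v$ by a collapsed edge $g$ of weight $-1$. Give $g$ and the edges of $G$ large capacities.

Divert the part $C^m$ of $P$ across $g$, around $C'$, and back. Flow $1/m$ on this tight route has weight $d-2/m>d-1/k$. By Statement 4.3, the optimal weight is a multiple of $1/k$, and it is at most $d$. So it equals $d$, and an optimum saturates $C'$ without using $g$. Hence some tight route lies in $C'$. By (2.4), its image is a power of $C$. □

This completes the proofs of Theorems 4.1 and 1.

## 5. Group labels and trees.

We use the following theorem of Parry (1991), which answered a question of Culler and Morgan (1987). A conjugation invariant function $\ell:\Gamma\to\mathbb R_+$ is the translation length function of an isometric action on a real tree if and only if, for all $g,h$:

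(5.1) either $\ell(gh)=\ell(gh^{-1})$, or $\max\{\ell(gh),\ell(gh^{-1})\}\le\ell(g)+\ell(h)$;

(5.2) if $\ell(g),\ell(h)>0$, then either $\ell(gh)=\ell(gh^{-1})>\ell(g)+\ell(h)$, or $\max\{\ell(gh),\ell(gh^{-1})\}=\ell(g)+\ell(h)$.

PROOF OF THEOREM 2. Suppose that the fractionality is bounded. Fix $g,h$, and let $M$ be the largest of the three numbers $\ell(g)+\ell(h)$, $\ell(gh)$, $\ell(gh^{-1})$. If $M$ is attained twice, then (5.1) and (5.2) hold.

Take two circuits of two edges each that share one node $v$ and read $g$ and $h$. Give each edge capacity 1 and cost $\varepsilon/2$. Take optimal $f$ and $\gamma$, and the gate system for $l=a+\gamma$. By homogeneity, legal closed routes are tight. By (2.4), the load is constant on each circuit. Denote the loads by $\xi_g,\xi_h$ and the $l$-lengths of the circuits by $\alpha,\beta$. Feasibility gives $M\le\alpha+\beta$.

*Case 1:* $\xi_g=\xi_h>0$. The load is balanced, so each gate at $v$ contains at most two of the four darts. Then at least two of the three pairings of these darts are legal. Each legal pairing has total reward $\alpha+\beta$, so $M$ is attained twice.

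*Case 2:* the loads differ, say $\xi_g<\xi_h$. The first circuit is not saturated, so $\ell(g)\le\alpha=\varepsilon$. By balance, the two darts of the second circuit at $v$ lie in different gates. That circuit is therefore tight, and $M\le\varepsilon+\ell(h)$.

*Case 3:* both loads are zero. Then $\alpha=\beta=\varepsilon$.

If Case 1 never occurs, let $\varepsilon\to0$. We obtain $\min\{\ell(g),\ell(h)\}=0$ and $M=\ell(g)+\ell(h)$. So (5.1) and (5.2) hold in every case.

Conversely, assume (5.1) and (5.2). We prove tameness. Suppose that a closed route repeats a dart $e$. Write it as $AB$, where the closed walks $A$ and $B$ both start with $e$. By (5.1), either $\ell(AB)\le\ell(A)+\ell(B)$, or $\ell(AB)=\ell(AB^{-1})$. The closed walk $AB^{-1}$ has a backtrack, which can be deleted. In both cases $AB$ is dominated by shorter routes. Thus the routes without repeated darts give (2.2). If $AB$ is tight, the second case contradicts (2.4), so

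(5.3) $A$ and $B$ are tight whenever $AB$ is tight and $A,B$ start with the same dart.

Powers of tight routes are tight, which gives condition (a) of Statement 2.4. For (b), take tight routes $C=z^{-1}\cdots x$ and $C_1=u^{-1}\cdots y$ starting and ending at $v$. Their rewards are positive. By (5.2), one of $CC_1$ and $CC_1^{-1}$ has reward at least $l(C)+l(C_1)$, so it is tight. The first contains $yz^{-1}$ cyclically, and the second contains $xy^{-1}$. This proves (b).

Finally, if $C$ is a legal closed route, then $CC\in\mathcal S$. So $C$ is tight by (5.3). □

## 6. Routing rules.

PROOF OF THEOREM 3. Let $L$ be free, and let $\rho$ be $p>0$ on $L$ and zero elsewhere. The loads of $L$-routes in a given graph have finitely many minimal members, by Dickson's lemma. This gives (2.2). It also shows that, in a given network, the optimal solutions to (1.2) solve (1.4) when $p$ is large.

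Only $T$-walks are tight, so condition (a) of Statement 2.4 holds. For (b), take tight routes $XZ^{-1}$ and $YU^{-1}$, where $X,Z,Y,U$ go from terminals to $v$ and end with $x,z,y,u$. The prefixes of $X$ and $Z$ lie in different parts of $H_L$, and so do those of $Y$ and $U$. Hence either $YX^{-1}$ and $UZ^{-1}$ are both $L$-routes, or $YZ^{-1}$ and $UX^{-1}$ are. The two routes have total length $2p$, so both are tight. This proves (b).

Members of $\mathcal S$ have length at most $p$, so there are no legal closed routes. Thus $\rho$ is tame, and Statement 2.3 applies.

Now suppose that $L$ is not free. Then $H_L$ has edges $yu$ and $xz$ with $y$ adjacent to neither $x$ nor $z$. Attach four new terminals to the ports $s_1,t_1,s_2,t_2$ of $K_n$ by legs with prefixes $y,u,x,z$. Use a blank edge for an empty sequence of letters. Give the legs zero cost and capacities $1,1,2n-1,2n-1$.

By (1.1), we may delete all backtracks from an $L$-route. What remains consists of two legs with adjacent prefixes and a walk in $K_n$. The maximum value is $2n$, and attaining it saturates all legs. The flow from $s_1$ can go only to $t_1$, and it fills that leg. So the other $2n-1$ units join $s_2$ and $t_2$. By Statement 3.1, every optimal solution has a link of load $1/(2n)$. □

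The same legs, with capacities $d_1,d_1,d_2,d_2$, can be attached to any undirected two-commodity instance with demands $d_1,d_2$. An integer $L$-multiflow of value $d_1+d_2$ then exists exactly when the instance has an integer solution. That problem is NP-complete (Even, Itai and Shamir 1976). This proves the hardness assertion of Theorem 4.

Prefixes with the same continuations have the same neighbors. So, for a regular rule, freeness can be tested on one prefix for each state of a deterministic automaton.

We now describe free rules explicitly. Call the parts of $H_L$ *colors*. There are at least two, and only finitely many when $L$ is regular. Prefixes of one color have the same continuations. Hence appending a letter $\sigma$ induces a partial map $\pi_\sigma$ on the colors, undefined where the new prefix is isolated.

**STATEMENT 6.1.** *For each letter $\sigma$, one of the following holds.*

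(i) *The maps $\pi_\sigma$ and $\pi_{\sigma^{-1}}$ are nowhere defined.*

(ii) *They are mutually inverse permutations.*

(iii) *(A fan.) For some colors $\alpha,\beta$, the map $\pi_\sigma$ is defined exactly off $\alpha$ and has constant value $\beta$, while $\pi_{\sigma^{-1}}$ is defined exactly off $\beta$ and has constant value $\alpha$.*

PROOF. The prefixes $x\sigma$ and $y$ are adjacent exactly when $x$ and $y\sigma^{-1}$ are. So $\pi_\sigma(i)$ is defined and differs from $j$ exactly when $\pi_{\sigma^{-1}}(j)$ is defined and differs from $i$. If both maps are total, this gives (ii).

Otherwise, by symmetry, let $\pi_\sigma(\alpha)$ be undefined. Then $\pi_{\sigma^{-1}}$ equals $\alpha$ on its domain $J$. If $J$ is empty, we have (i). If not, then for every $i\ne\alpha$ the color $\pi_\sigma(i)$ is defined and is the only color outside $J$. This is (iii). □

## 7. Integer multiflows.

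Let $L$ be free. By Statement 6.1, after deleting unusable edges we obtain a *colored network* with two kinds of edges.

- A *soft* edge joins inner nodes. Its darts carry mutually inverse permutations $\pi_e,\pi_{e^{-1}}$ of the colors. Blank edges between inner nodes carry the identity.
- A *hard* edge has a color $\kappa(e)$ on each dart $e$ entering an inner node. This is the color of any nonisolated prefix ending with $e$. Fans and all edges at terminals are hard.

Loops are allowed from now on. A *segment* is a walk $e,e_1,\dots,e_r,e'$ with inner interior nodes, where $e,e'$ are hard and the $r\ge0$ other darts are soft. At each interior node, its *forward color* is $\kappa(e)$ transported there by the permutations. Its *backward color* is $\kappa(e'^{-1})$ transported back. The segment is *proper* if the two colors differ at one of these nodes, and hence at all of them.

A route is *proper* if it contains a hard edge and all its segments are proper (cyclically, for a closed route). The $L$-routes are exactly the proper $T$-walks. A *packing* is an integer multiflow on proper routes, closed ones included.

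A *pattern* $\varphi$ assigns colors to a set $X$ of inner nodes. A soft dart $e$ from $u$ to $v$ is *consistent* if $u,v\in X$ and $\pi_e\varphi(u)=\varphi(v)$. Give each dart entering a node $v\in X$ a coefficient: $-1$ if it is hard with color $\varphi(v)$, $0$ if it is soft and consistent, and $+1$ otherwise. Let $\Delta_\xi(\varphi)$ be the sum of these coefficients weighted by $\xi$. The load of a packing satisfies
$$\Delta_\xi(\varphi)\ge0\quad\text{for all patterns }\varphi.\tag{7.1}$$
Indeed, start at an end of a proper segment with coefficient $-1$, and follow consistent darts as far as possible. We stop at a coefficient $+1$, and the two ends of a segment lead to different such darts.

Let $Q$ be the polytope given by $0\le\xi\le c$ and (1.5). Call an integer vector *even* if $\xi(D_v)$ is even at all inner nodes. We use the following case of the theorem of Edmonds and Johnson (1970, 1973) on bidirected matchings with parity conditions; see Schrijver (2003, Chapter 36).

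(7.2) $Q$ is the convex hull of the even vectors between $0$ and $c$, and linear functions can be optimized over it in polynomial time. If we impose at most one equation $\xi(A_v)=\xi(D_v-A_v)$, with $A_v\subseteq D_v$, at each inner node $v$, all vertices of the resulting polytope are even vectors.

Let $\mathcal P$ be the set of points of $Q$ satisfying (7.1). There are only finitely many distinct inequalities (7.1), so $\mathcal P$ is a polytope.

**STATEMENT 7.1.** *For each $\xi\in\mathcal P$, some convex combination of packings has load equal to $\xi$ on the hard edges and at most $\xi$ on the soft edges.*

PROOF. By taking parallel edges, we may assume unit capacities. We use induction on the number of soft edges. Call a node *soft* if it meets a soft edge. Each nonsoft node contributes to $\Delta_\xi$ independently of the other nodes. So it suffices to impose (7.1) for patterns on sets of soft nodes and for patterns on single nonsoft nodes.

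*Case 1: $\Delta_\xi(\varphi)=0$ for a pattern on a nonempty set $X$ of soft nodes.* We make all edges at $X$ hard.

Let $-b(v)$ be the contribution of $v\in X$ to $\Delta_\xi(\varphi)$. Then $b(X)=0$. For $Y\subseteq X$, inequality (7.1) for $\varphi|_Y$ says that $b(Y)$ is at most the total load on the consistent edges between $Y$ and $X-Y$. By the max-flow min-cut theorem, there is a flow $h$ on the consistent darts with net outflow $b(v)$ at each $v$, where $h(e^{-1})=-h(e)$ and $|h|\le\xi$. Define a new network and a load $\xi'$ as follows.

- Replace each consistent edge by two hard edges, one for each of its darts. The edge for a dart $e$ from $u$ to $v$ has load $(\xi(e)+h(e))/2$. It has color $\varphi(v)$ at $v$, and a color other than $\varphi(u)$ at $u$.
- Make every other soft edge at $X$ hard, with the same load. A dart of it entering $v\in X$ gets a color other than $\varphi(v)$. A dart $e$ from $u\in X$ to a node outside $X$ gets the color $\pi_e\varphi(u)$.

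We have $\xi'\in Q$ in the new network. To see this, write $\xi$ as the mean of a random even vector, and assign each consistent edge to one of its two replacements in the required proportion.

At each $v\in X$, the darts of color $\varphi(v)$ carry exactly half of $\xi'(D_v)$. So (7.1) holds at these nodes, which are now nonsoft. For a pattern $\psi$ disjoint from $X$, a comparison of the coefficients on the edges leaving $X$ gives
$$\Delta_{\xi'}(\psi)=\Delta_\xi(\varphi\cup\psi)-\Delta_\xi(\varphi)\ge0 .$$
Thus induction gives a convex combination of packings in the new network.

In each packing, the darts of color $\varphi(v)$ carry at most half of the load on $D_v$, and equality holds on average. Hence

(7.3) at each passage $e,e'$ through $v\in X$, exactly one of $e$ and $e'^{-1}$ has color $\varphi(v)$.

If a packing uses both replacements of an edge, delete both, and pair the remaining darts at their ends anew so that (7.3) holds. Now the packing respects the old capacities. It remains to show that the old segments of its routes are proper. Closed walks without an old hard edge are discarded.

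An old segment whose interior avoids $X$ is also a new segment. Consider one that passes through $X$. Call a passage through $v\in X$ *outward* if the arriving dart has color $\varphi(v)$, and *inward* otherwise. By (7.3), reversal interchanges the two kinds.

At an outward passage the forward color is $\varphi(v)$. Indeed, the arriving dart either begins the old segment, or is consistent and comes from another outward passage. By symmetry, at an inward passage the backward color is $\varphi(v)$.

Reversing the segment if necessary, take its last outward passage, at $v$, and let $d$ be the next dart. Then $d^{-1}$ does not have color $\varphi(v)$. So $d$ is not consistent, since otherwise the next passage would be outward. There are three possibilities.

- If $d$ ends the old segment, the backward color at $v$ is $\kappa(d^{-1})\ne\varphi(v)$.
- If $d$ was soft and enters $w\in X$, the passage at $w$ is inward. The two colors there are $\pi_d\varphi(v)\ne\varphi(w)$.
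- If $d$ was soft and leaves $X$, it begins a proper new segment. This ends where the old one does, or just before an inward passage. By construction, its forward and backward colors are those of the old segment.

In all three cases the old segment is proper. This completes Case 1.

It suffices to prove the statement for the vertices of $\mathcal P$, so one case remains.

*Case 2: $\xi$ is a vertex of $\mathcal P$ and Case 1 does not apply.* The tight inequalities (7.1) then say that, at some nonsoft nodes, one color carries half of the load. Apply (2.1) with the colors as gates. Then (7.2) shows that $\xi$ is an even $0,1$ vector.

If there are no soft edges, apply Statement 2.1. If a soft edge has zero load, delete it and use induction. If the soft edges contain a circuit, decrease $\xi$ uniformly on it. The point stays in $Q$. Stop when Case 1 applies or the load on the circuit becomes zero; either way we are done.

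So let the soft edges form a forest with unit loads. Take a leaf $v$, and let $e$ be its soft dart, going to $u$. By parity, some hard dart $g$ of load 1 enters $v$. Replace $g$ and $e$ by one hard edge whose dart entering $u$ has color $\pi_e\kappa(g)$. At the tail of $g$, keep the old color. The new load is even, and we check (7.1).

A pattern containing neither $u$ nor $v$ keeps its value, and so does a pattern for which $e$ is consistent. A pattern containing exactly one of $u,v$ loses at most 2. Its old value is positive because Case 1 does not apply, and is even because $\xi$ is even. Finally, suppose that a pattern contains both nodes and $e$ is not consistent. Since $v$ is a leaf, its value is the sum of the values of its restrictions to $v$ and to the other nodes. These have just been treated.

Induction now applies. Expanding the new edge into $g,e$ preserves properness. □

PROOF OF THEOREM 4. The value of a multiflow is half the load on the darts entering terminals, and these darts are hard. The load of an $L$-multiflow satisfying (1.5) lies in $\mathcal P$. Apply Statement 7.1 and discard the closed routes. We get integer $L$-multiflows with the same average value and no larger average cost. This proves (i). It also shows that the optimal value and cost of the integer problem are those over $\mathcal P$.

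For (ii), hardness was shown in §6, so let $L$ be free and regular. Form a digraph $\Pi$ with a source, a sink, and a node $(v,i)$ for each inner node $v$ and color $i$. A soft dart $e$ from $u$ to $v$ gives the arcs from $(u,i)$ to $(v,\pi_e i)$. A hard one gives the arcs from $(u,i)$, $i\ne\kappa(e^{-1})$, to $(v,\kappa(e))$. At a terminal, the source or the sink is used instead.

The loads of flows in $\Pi$ satisfy (7.1), and they include the loads of all $L$-multiflows. By (7.2) and the equivalence of optimization and separation (Grötschel, Lovász and Schrijver 1988), we can optimize in polynomial time over the flows in $\Pi$ whose loads lie in $Q$. This computes the optimal value and cost for any colored network.

To construct a solution, lower the capacities one at a time by binary search, keeping the optimal value and cost unchanged. The final capacity vector $\eta$ is the load of an optimal integer multiflow. Find a flow in $\Pi$ with load exactly $\eta$, and decompose it into polynomially many paths and circuits. Keep the integer parts of the path weights.

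The fractional parts of all the weights form a flow whose load $\eta'$ is even and polynomially bounded. With capacities $\eta'$ we have $\eta'\in\mathcal P$. By Statement 7.1, the missing value can be routed integrally within $\eta'$.

Replace these capacities by parallel unit edges. Take an edge from a terminal to an inner node. Try to merge it with each dart that may follow it, forming one hard edge, and accept a merger that preserves the maximum integer value. If there is none, delete the edge. Each step removes an edge, and in the end the routes are the edges joining terminals. The total load is at most $\eta$, so the resulting multiflow is optimal. □
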